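\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\PPr}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TVD}{TVD}
\DeclareMathOperator{\Swap}{Swap}

\begin{document}

\title{A Short Proof for Private Aggregation via Imperfect Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Ghazi, Kumar, Manurangsi, Nelson, and Zhou [ITC 2023] that a $\gamma$-imperfect shuffler suffices for private summation with the error of the central model. The security analysis consists of Parseval's identity, a bound on the probability of guessing a shuffled vector, and a geometric series. It holds for every $\gamma$, and it lowers the factor $e^{4\gamma}$ in the number of messages to $e^{\gamma}$.
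\end{abstract}

\section{Introduction}
Differential privacy (DP) limits how much the data of one person can affect what an observer sees.

\begin{definition}[Differential privacy~\cite{DMNS06,DKM06}]
A randomized algorithm $\mathcal{A}$ is $(\eps,\delta)$-DP if
\[\PPr{\mathcal{A}(x)\in S}\le e^{\eps}\,\PPr{\mathcal{A}(x')\in S}+\delta\]
for every event $S$ and all inputs $x,x'$ that differ in the data of one party.
\end{definition}

In real summation, party $i\in[n]$ has an input $x_i\in[0,1]$, and a curator wants to estimate $\sum_i x_i$. A trusted curator can release a private estimate with error $\calO(1/\eps)$~\cite{DMNS06}. If each party's messages must be private by themselves, the best error is $\Theta_\eps(\sqrt n)$~\cite{BNO08,CSS12}. In the shuffle model~\cite{BEM17,CSU19,EFM19}, messages reach the curator in uniformly random order. There the split-and-mix protocol of Ishai et al.~\cite{IKOS06} recovers error $\calO(1/\eps)$, with a constant number of messages per party when $\delta$ is inverse-polynomial in $n$~\cite{BBGN20,GMPV20}. Ghazi et al.~\cite{GKMNZ23} proved that this remains true when the order is only roughly uniform. Our purpose is to simplify their proof.

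\subsection{Model and Motivation}
The model of~\cite{GKMNZ23} is meant for shuffles that arise from random transmission times, where clock skews and delays favor some orders over others. For permutations $\rho,\rho'$ of $[n]$, let $\Swap(\rho,\rho')$ be the least number of exchanges of two entries that turn $\rho$ into $\rho'$.

\begin{definition}[$\gamma$-imperfect shuffler~\cite{GKMNZ23}]
Let $\gamma\ge0$. A random permutation $\pi$ of $[n]$ is \emph{$\gamma$-imperfect} if any two permutations $\rho,\rho'$ satisfy
\[\PPr{\pi=\rho}\le e^{\gamma\Swap(\rho,\rho')}\,\PPr{\pi=\rho'}.\]
\end{definition}

For a vector $u$ of length $n$, write $u\circ\pi=(u_{\pi(1)},\ldots,u_{\pi(n)})$. In the \emph{$\gamma$-I-shuffle model}, each party sends $m$ messages. If $U_j$ is the vector of the parties' $j$-th messages, the curator's \emph{view} is
\[(U_1\circ\pi_1,\ldots,U_m\circ\pi_m),\]
where $\pi_1,\ldots,\pi_m$ are $\gamma$-imperfect and are independent of each other and of the messages. A protocol is $(\eps,\delta)$-DP if this view is, for every choice of such shufflers. Inverting both permutations preserves $\Swap$, so letting $\pi_j^{-1}$ act in place of $\pi_j$ gives the same model.

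\subsection{Our Contributions}
We prove the main theorem of~\cite{GKMNZ23} in the following stronger form.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $\gamma\ge0$, $\eps>0$, $\delta\in(0,1)$, and $q=\lceil 2n^{3/2}\max(1,\eps)\rceil$. In the $\gamma$-I-shuffle model, real summation has an $(\eps,\delta)$-DP protocol whose expected absolute error is at most $3/\eps$ and in which each party sends
\[m=1+\left\lceil e^{\gamma}\left(5+\frac{4\log(q/\delta)}{\log n}\right)\right\rceil\]
messages of $\lceil\log q\rceil$ bits each.
\end{theorem}

Theorem~1.3 of~\cite{GKMNZ23} assumes $n\ge19$ and $\gamma\le\frac{\log\log n}{80}$. It gives error $\calO(1/\eps)$ with $\calO\big(e^{4\gamma}(1+\frac{\log(1/\delta)}{\log n})\big)$ messages of $\calO(\log\lceil2n^{3/2}\rceil)$ bits. Theorem~\ref{thm:main} implies this with the same modulus for $\eps\le1$, and with the same $\calO(\log n)$ message length for all $\eps\le n^{\calO(1)}$.\footnote{The statement in~\cite{GKMNZ23} leaves the range of $\eps$ implicit. Its rounding step adds constant error, so the proof there concerns $\eps=\calO(1)$. Some upper bound on $\eps$ is necessary if the communication does not grow with $\eps$. Indeed, with $K$ possible views, the curator's mean output given the view takes at most $K$ values, and some sum in $[0,n]$ is at distance at least $n/(2K)$ from all of them.}

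The proof occupies Sections~\ref{sec:dp} and~\ref{sec:security} and Appendix~\ref{app:proofs}. It uses no lemma from earlier work on shuffling. Appendix~\ref{app:ext}, which is not needed for Theorem~\ref{thm:main}, answers two questions raised in~\cite{GKMNZ23}. The theorem also holds when one imperfect shuffler permutes all $mn$ messages. In the model above, the factor $e^\gamma$ can be replaced by a constant when $\gamma\le\frac12\ln n$.

\subsection{Overview of our Techniques}
As in earlier work, the task is to show that split-and-mix over $\Z_q$ reveals almost nothing except the sum. The proof in~\cite{GKMNZ23} follows~\cite{BBGN20}. It passes to random inputs and bounds the distance between views by an exponential moment of the number of components of a random graph. It then bounds the probability of an empty cut with two couplings. Finally, it inducts on the number of components, estimating the resulting sum in three ranges with the help of Stirling's formula. We replace all of this by the following three steps.

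\paragraph{From security to collisions.}
The first $m-1$ shuffled vectors are uniform, and the input enters the last one only as a translation. In the Fourier basis a translation is a phase, so worst-case inputs need no separate treatment. The mean square of the Fourier coefficient at a frequency $a\in\Z_q^n$ is the probability that two independent runs of the shufflers rearrange $a$ in the same way.

\paragraph{Guessing a shuffled vector.}
Let $N(a)$ be the number of distinct rearrangements of $a$. A uniform shuffler outputs each of them with probability $N(a)^{-1}$. Our key observation is that a $\gamma$-imperfect shuffler outputs each with probability at most $N(a)^{-e^{-\gamma}}$. This follows by revealing the permutation one entry at a time. Since the loss is in the exponent, one bound serves all $a$, and $e^\gamma$ imperfect rounds do the work of one uniform round.

\paragraph{Putting things together.}
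It remains to sum a negative power of $N(a)$ over the nonconstant vectors $a$. Grouping vectors by their multiset of entries costs one power of $N(a)$. There are at most $(q^2n)^k$ multisets with $k+1$ distinct values, and each has at least $n^{k/2}$ arrangements. The sum is therefore bounded by a geometric series.

\subsection{Preliminaries}
We write $[n]=\{1,\ldots,n\}$, and $\log$ is to base $2$. The total variation distance between two distributions is $\TVD(\mu,\nu)=\frac12\|\mu-\nu\|_1=\max_S|\mu(S)-\nu(S)|$.

\begin{definition}[$\sigma$-security]
A protocol with view $\calP(x)$ on input $x\in\Z_q^n$ is \emph{$\sigma$-secure} if $\TVD(\calP(x),\calP(x'))\le2^{-\sigma}$ whenever $\sum_ix_i=\sum_ix'_i$ in $\Z_q$.
\end{definition}

The modulus $q\ge2$ need not be prime. Let $\omega\in\mathbb{C}$ be a primitive $q$-th root of unity, and let $\ip{a}{z}=\sum_ia_iz_i$. For uniform $z\in\Z_q^n$, the mean of $\omega^{\ip{a}{z}}$ is $1$ if $a=0$ and is $0$ otherwise. For $f:\Z_q^n\to\mathbb{R}$, put $\hat f(a)=\sum_zf(z)\omega^{-\ip{a}{z}}$. The Cauchy--Schwarz inequality and Parseval's identity give
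\begin{equation}\label{eq:parseval}
\|f\|_1^2\le q^n\sum_zf(z)^2=\sum_{a\in\Z_q^n}|\hat f(a)|^2.
\end{equation}
A vector is \emph{constant} if all its entries are equal. If the distinct entries of $a$ have multiplicities $n_0,\ldots,n_k$, then $a$ has $N(a)=n!/(n_0!\cdots n_k!)$ rearrangements.

\subsection{Related Work}
Ishai et al.~\cite{IKOS06} analyzed split-and-mix for a uniform shuffler with the leftover hash lemma. Their argument is short, but it needs $\calO(\sigma+\log(nq))$ messages, which is a factor $\log n$ too many here. That factor was removed by two second-moment arguments. Balle et al.~\cite{BBGN20} count the components of a random graph. Ghazi, Manurangsi, Pagh, and Velingker~\cite{GMPV20} bound the rank deficit of a random matrix through partitions of the parties. The only earlier analysis for imperfect shufflers that we know of is~\cite{GKMNZ23}.

Ours is also a second-moment argument, and the level sets of our frequencies play the role of those components and partitions. The idea of making no use of the last shuffle comes from~\cite{BBGN20}. Comparing permutations through swaps underlies the couplings of~\cite{GKMNZ23}. Inequality~\eqref{eq:parseval} is the abelian case of the upper bound lemma of Diaconis and Shahshahani~\cite{DS81}. The reduction from privacy to security is due to Balle et al.~\cite{BBGN19,BBGN20}, who use the distributed noise of~\cite{GX17}. What we add is the guessing bound (Lemma~\ref{lem:guess}) and the sum over frequencies that makes it sufficient.

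\section{Differentially Private Summation}\label{sec:dp}
In this section, we derive Theorem~\ref{thm:main} from two statements that are proved later. The first is the reduction of Balle et al., for which Appendix~\ref{app:proofs} gives a full proof.

\begin{lemma}[cf.~{\cite[Lemma 4.1]{BBGN19}}]\label{lem:reduction}
Let $\eps>0$ and $q=\lceil2n^{3/2}\max(1,\eps)\rceil$. Let $\calP$ be a $\sigma$-secure protocol over $\Z_q$ whose view determines the sum of the inputs. Then real summation has an $(\eps,2^{-\sigma})$-DP protocol with the same shufflers and communication as $\calP$ and with expected absolute error at most $3/\eps$.
\end{lemma}

The second is the security of split-and-mix, which is the subject of Section~\ref{sec:security}.

\begin{theorem}\label{thm:security}
Let $n,q\ge2$, $\gamma\ge0$, and $\sigma>0$. The $m$-message split-and-mix protocol over $\Z_q$ is $\sigma$-secure in the $\gamma$-I-shuffle model whenever
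\[m\ge1+e^\gamma\left(5+\frac{4(\sigma+\log q)}{\log n}\right).\]
\end{theorem}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:reduction} and Theorem~\ref{thm:security} with $\sigma=\log(1/\delta)$.

\section{Security of Split-and-Mix Protocol}\label{sec:security}
In this section, we prove Theorem~\ref{thm:security}. We begin with the protocol.

\begin{definition}[Split-and-mix~\cite{IKOS06}]
On input $x\in\Z_q^n$, let $U_1,\ldots,U_{m-1}\in\Z_q^n$ be independent and uniform. Put $W=U_1+\cdots+U_{m-1}$ and $U_m=x-W$. Party $i$ generates and sends the $i$-th entries of $U_1,\ldots,U_m$. The view is $\calP(x)=(U_1\circ\pi_1,\ldots,U_m\circ\pi_m)$, and its entries add up to $\sum_ix_i$.
\end{definition}

\subsection{Reduction to Collision Probabilities}
We first bound the distance between two views by a quantity that depends only on the shufflers.

\begin{lemma}\label{lem:fourier}
Let $(\pi'_j)_{j<m}$ be an independent copy of $(\pi_j)_{j<m}$. If $x,x'\in\Z_q^n$ have the same sum, then
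\[\TVD(\calP(x),\calP(x'))^2\le\sum_{\substack{a\in\Z_q^n\\ a\text{ nonconstant}}}\PPr{a\circ\pi_j=a\circ\pi'_j\text{ for all }j<m}.\]
\end{lemma}
\begin{proof}
Let $Y_j=U_j\circ\pi_j$ and $Y=(Y_1,\ldots,Y_{m-1})$. For every value of the permutations $Y$ is uniform, so $Y$ is independent of them. Define
\[f_Y(z)=\PPr{x-W=z\mid Y}-\PPr{x'-W=z\mid Y},\qquad \phi_Y(a)=\E\big[\omega^{\ip{a}{W}}\mid Y\big].\]
The view $\calP(x)$ is obtained from $(Y,x-W)$ by applying the independent permutation $\pi_m$ to the last vector. Hence $\TVD(\calP(x),\calP(x'))\le\frac12\E_Y\|f_Y\|_1$. Moreover,
\[\hat f_Y(a)=\big(\omega^{-\ip{a}{x}}-\omega^{-\ip{a}{x'}}\big)\,\phi_Y(a).\]
The first factor has modulus at most $2$. It vanishes for constant $a$, because $x$ and $x'$ have the same sum. By Jensen's inequality and~\eqref{eq:parseval},
\[\TVD(\calP(x),\calP(x'))^2\le\tfrac14\,\E_Y\|f_Y\|_1^2\le\sum_{a\text{ nonconstant}}\E_Y|\phi_Y(a)|^2.\]
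Finally, $\ip{a}{W}=\sum_{j<m}\ip{a\circ\pi_j}{Y_j}$. Since $Y$ is uniform and independent of the permutations,
\[\E_Y|\phi_Y(a)|^2=\E_{\pi,\pi'}\,\E_Y\prod_{j<m}\omega^{\ip{a\circ\pi_j-a\circ\pi'_j}{Y_j}}=\PPr{a\circ\pi_j=a\circ\pi'_j\text{ for all }j<m}.\qedhere\]
\end{proof}

\subsection{Guessing a Shuffled Vector}
We use the definition of an imperfect shuffler only through the following fact.

\begin{fact}\label{fact:swap}
Condition a $\gamma$-imperfect permutation $\pi$ on its values on a set $I\subset[n]$. For $i\notin I$ and $v,w\notin\pi(I)$, the event $\pi(i)=w$ is at least $e^{-\gamma}$ times as likely as the event $\pi(i)=v$.
\end{fact}
\begin{proof}
For $v\ne w$, exchanging the values $v$ and $w$ is a single swap. It preserves the values on $I$ and is a bijection between the two events.
\end{proof}

\begin{lemma}\label{lem:guess}
If $\pi$ is $\gamma$-imperfect, then $\PPr{a\circ\pi=b}\le N(a)^{-e^{-\gamma}}$ for all $a,b\in\Z_q^n$.
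\end{lemma}
\begin{proof}
We may assume that $b$ is a rearrangement of $a$. Reveal $\pi(1),\ldots,\pi(n)$ in order, and suppose that $a_{\pi(\ell)}=b_\ell$ for all $\ell<i$. Call an unused value $v$ \emph{good} if $a_v=b_i$. Among the $n-i+1$ unused values, exactly $g_i=|\{\ell\ge i:b_\ell=b_i\}|$ are good. Put $t_i=(n-i+1)/g_i$, which depends only on $b$ and $i$.

Let $P$ be the conditional probability that $\pi(i)$ is good. Some good value has probability at least $P/g_i$. By Fact~\ref{fact:swap}, each of the $g_i(t_i-1)$ unused values that are not good has probability at least $e^{-\gamma}P/g_i$. Therefore
\[1\ge P\big(1+e^{-\gamma}(t_i-1)\big)\ge P\,t_i^{\,e^{-\gamma}},\]
where the last step is Bernoulli's inequality for the exponent $e^{-\gamma}\le1$. Multiplying over $i$ gives $\PPr{a\circ\pi=b}\le(t_1\cdots t_n)^{-e^{-\gamma}}$. An entry that occurs $c$ times in $b$ contributes $c,c-1,\ldots,1$ to the sequence $(g_i)$. Hence $t_1\cdots t_n=n!/(g_1\cdots g_n)=N(a)$.
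\end{proof}

\subsection{Summing over Multisets}
We now combine the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:security}]
Let $x,x'$ have the same sum, and put $r=(m-1)e^{-\gamma}\ge5$. In Lemma~\ref{lem:fourier}, condition on the $\pi'_j$ and apply Lemma~\ref{lem:guess} to each of the independent permutations $\pi_1,\ldots,\pi_{m-1}$. This gives
\begin{equation}\label{eq:sum}
\TVD(\calP(x),\calP(x'))^2\le\sum_{a\text{ nonconstant}}N(a)^{-r}=\sum_MN(M)^{1-r}.
\end{equation}
Here $M$ ranges over the multisets of $n$ elements of $\Z_q$ that are not all equal, and $N(M)$ is the number of vectors whose entries form $M$.

Consider the multisets with exactly $k+1$ distinct values, where $1\le k<n$. Each is specified by its values and $k$ of its multiplicities, so there are at most $q^{k+1}n^k\le(q^2n)^k$ of them. Each satisfies
\[N(M)\ge\frac{n!}{(n-k)!}\ge(n!)^{k/n}\ge n^{k/2}.\]
The first step applies $s!\,t!\le(s+t-1)!$, valid for $s,t\ge1$, a total of $k$ times. The second holds because $n!/(n-k)!$ is the product of the $k$ largest factors of $n!$. The third follows from $(n!)^2=\prod_{i=1}^ni(n+1-i)\ge n^n$.

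Thus~\eqref{eq:sum} is at most $\sum_{k\ge1}\beta^k$, where $\beta=q^2n\cdot n^{-(r-1)/2}$. The hypothesis on $m$ says that $n^{(r-1)/2}\ge n^2q^2\,2^{2\sigma}$. Hence $\beta\le2^{-2\sigma}/n\le\frac12$, and the series is at most $2\beta\le2^{-2\sigma}$.
\end{proof}

\section{Conclusion and Discussion}
The security of split-and-mix rests on one property of the shuffler: a shuffled vector is hard to guess. If each of the independent shufflers satisfies $\PPr{a\circ\pi=b}\le N(a)^{-c}$ for some $c>0$ and all $a,b$, then the proof of Theorem~\ref{thm:main} goes through with $1/c$ in place of $e^\gamma$. It would be interesting to know which practical shufflers have this property without being $\gamma$-imperfect for a small $\gamma$. Our argument uses the additive structure of the protocol. It leaves open the question in~\cite{GKMNZ23} of whether privacy guarantees transfer from uniform to imperfect shufflers for general protocols.

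\appendix
\section{Additional Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $p=\lfloor\sqrt n\max(1,\eps)\rfloor$ and $\alpha=e^{-\eps/p}$. Then $np\le q/2$ and $p\ge\eps\sqrt n/2$.

Party $i$ rounds $px_i$ up or down at random to an integer $y_i\in\{0,\ldots,p\}$ with mean $px_i$. It also draws $\eta_i$, the difference of two independent P\'olya (negative binomial) variables with generating function $\big(\frac{1-\alpha}{1-\alpha t}\big)^{1/n}$. The parties run $\calP$ on the inputs $(y_i+\eta_i)\bmod q$. The curator thus learns $Z=(T+\eta)\bmod q$, where $T=\sum_iy_i$ and $\eta=\sum_i\eta_i$. It outputs $\widehat T/p$, where $\widehat T\in\{0,\ldots,np\}$ is nearest to $Z$ in the cyclic distance $d$ on $\Z_q$.

Multiplying generating functions shows that $\eta$ is the difference of two independent geometric variables. Hence, for $k\in\Z$,
\[\PPr{\eta=k}=\frac{1-\alpha}{1+\alpha}\,\alpha^{|k|},\qquad\text{and}\qquad\E|\eta|=\frac{2\alpha}{1-\alpha^2}=\frac1{\sinh(\eps/p)}\le\frac p\eps.\]

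\paragraph{Error.}
Since $|\widehat T-T|\le np\le q/2$, we have $|\widehat T-T|=d(\widehat T,T)\le2d(Z,T)\le2|\eta|$. Also, $T$ has mean $p\sum_ix_i$ and variance at most $n/4$. The expected absolute error is therefore at most
\[\frac{2\,\E|\eta|}{p}+\frac{\sqrt n}{2p}\le\frac3\eps.\]

\paragraph{Privacy.}
Let $x,x'$ differ in one party's input. Let $V,V'$ be the corresponding views and $Z,Z'$ the noisy sums. If the other parties use the same roundings in both runs, then $T$ changes by at most $p$. Such a shift changes the mass function of $\eta$ by a factor of at most $\alpha^{-p}=e^\eps$. Hence $\PPr{Z=s}\le e^\eps\,\PPr{Z'=s}$ for all $s\in\Z_q$.

Fix an event $S$, and let $h(s)$ be the minimum of $\PPr{\calP(z)\in S}$ over all $z\in\Z_q^n$ with sum $s$. By $\sigma$-security, every such $z$ has $h(s)\le\PPr{\calP(z)\in S}\le h(s)+2^{-\sigma}$. Therefore
\[\PPr{V\in S}\le\E\,h(Z)+2^{-\sigma}\le e^\eps\,\E\,h(Z')+2^{-\sigma}\le e^\eps\,\PPr{V'\in S}+2^{-\sigma}.\qedhere\]
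\end{proof}

\section{Two Extensions}\label{app:ext}
This appendix answers two questions from the conclusion of~\cite{GKMNZ23}. Nothing above depends on it.

\subsection{A Single Shuffler}
\begin{theorem}
Theorems~\ref{thm:main} and~\ref{thm:security} also hold when all $mn$ messages are permuted by one $\gamma$-imperfect permutation of $[mn]$.
\end{theorem}
\begin{proof}
For each $j$, condition on the set of output positions that receive the parties' $j$-th messages. Condition also on the position of every party's $m$-th message. This information is independent of the messages, so by convexity of $\TVD$ it suffices to prove security under the conditioning.

The view is now a fixed rearrangement of $(U_j\circ\pi_j)_{j\le m}$, where $\pi_m$ is fixed and $\pi_1,\ldots,\pi_{m-1}$ may be dependent. Lemma~\ref{lem:fourier} still applies, since its proof does not use independence among $\pi_1,\ldots,\pi_{m-1}$. For $j<m$, a swap in $\pi_j$ is a swap in the permutation of $[mn]$ that respects the conditioning. Summing over the later permutations shows that $\pi_j$ is $\gamma$-imperfect given $\pi_1,\ldots,\pi_{j-1}$. Lemma~\ref{lem:guess} and the chain rule then give~\eqref{eq:sum}, and the rest of the proof is unchanged.
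\end{proof}

\subsection{The Dependence on the Distortion Parameter}
We return to $m$ independent shufflers and estimate the sum in Lemma~\ref{lem:fourier} more carefully. This brings back the components studied in~\cite{BBGN20,GKMNZ23}. We explore them one index at a time, much as the Feller coupling does for the cycles of one permutation (see~\cite{ABT92}). A tail bound of the same shape for a uniform shuffler underlies~\cite[Lemma~1]{GMPV20}, and our lower bound adapts a distinguisher from that paper. Eberhard~\cite{Ebe18} studied connectivity for Ewens permutations, which are a special case of imperfect shufflers.

\begin{theorem}
Let $n,q\ge2$, $\gamma\ge0$, $\sigma>0$, and $L=\log(1+ne^{-\gamma}/2)$. Split-and-mix is $\sigma$-secure in the $\gamma$-I-shuffle model whenever
\[m\ge1+\frac{2\sigma+3\log(nq)}{L}.\]
For some $\gamma$-imperfect shuffler, it is not $\sigma$-secure unless $m\ge\sigma/(2L)$.
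\end{theorem}

The two bounds match up to a constant factor when $\sigma\ge\log(nq)$. If $\gamma\le\frac12\ln n$, then $L\ge\frac14\log n$, so $\calO\big(1+\frac{\log(q/\delta)}{\log n}\big)$ messages suffice in Theorem~\ref{thm:main}.

\begin{proof}
In Lemma~\ref{lem:fourier}, condition on $(\pi_j)_{j<m}$. The permutations $\tau_j=\pi'_j\circ\pi_j^{-1}$ are then independent and $\gamma$-imperfect. Let $C$ be the number of orbits on $[n]$ of the group they generate. A vector $a$ satisfies $a\circ\pi_j=a\circ\pi'_j$ for all $j<m$ exactly when it is constant on each orbit. The sum in the lemma is therefore
\begin{equation}\label{eq:orbits}
\E[q^C-q]\le\sum_{k\ge1}q^{2k+1}\,\PPr{C\ge2k}.
\end{equation}

\paragraph{Exploring the orbits.}
Fix a set $R\subseteq[n]$ of size $k$. At step $s$, visit a new index $v_s$ and reveal $\tau_j(v_s)$ for all $j<m$. Take $v_s$ to be the smallest unvisited index among the values revealed so far. If there is none, take the smallest unvisited element of $R$. If there is none of those either, stop. Let $V_s=\{v_1,\ldots,v_s\}$, and say that step $s$ \emph{closes} if it takes place and $\tau_j(V_s)=V_s$ for all $j<m$.

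Let $s\le n/2$, and condition on the first $s-1$ steps. This determines $v_s$. It fixes the $\tau_j$ on $V_{s-1}$ and imposes no other condition, so they remain independent. Step $s$ can close only if $\tau_j(V_{s-1})\subseteq V_s$ for all $j<m$. In that case, each $\tau_j(v_s)$ must be the one unused value in $V_s$, while all $n-s\ge n/2$ values outside $V_s$ are unused too. By Fact~\ref{fact:swap}, step $s$ closes with conditional probability at most $\kappa=(1+ne^{-\gamma}/2)^{-(m-1)}$. Hence any $k$ prescribed steps $s\le n/2$ all close with probability at most $\kappa^k$.

If $C\ge2k$, the $k$ smallest orbits contain at most $n/2$ indices in total. When $R$ has one index from each of them, the exploration exhausts these orbits one after another, and the last step in each closes. A union bound over $R$ and over the $k$ steps gives $\PPr{C\ge2k}\le(n^2\kappa)^k$. So~\eqref{eq:orbits} is at most $\sum_{k\ge1}(q^3n^2\kappa)^k$. The hypothesis on $m$ gives $q^3n^2\kappa\le2^{-2\sigma}/n$, so this series is at most $2^{-2\sigma}$.

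\paragraph{Lower bound.}
Give weight $e^\gamma$ to each permutation that fixes $1$, give weight $1$ to all others, and normalize. This shuffler is $\gamma$-imperfect, and it fixes $1$ with probability $(1+(n-1)e^{-\gamma})^{-1}\ge2^{-2L}$. Add up the first entries of the $m$ shuffled vectors. Given the permutations, the result is $x_i$ if $\pi_1(1)=\cdots=\pi_m(1)=i$ for some $i$, and it is uniform otherwise. On the inputs $(0,\ldots,0)$ and $(1,-1,0,\ldots,0)$, the probabilities that the result is $0$ therefore differ by at least $2^{-2mL}$. Thus $\sigma$-security requires $2mL\ge\sigma$.
\end{proof}

\end{document}
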